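# Revisiting the Oracle: When Non-Private Parameter Tuning Is Already Differentially Private

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private learning algorithms have parameters, and choosing them on the training data invalidates the usual privacy proof. Wu et al. (2015) therefore use *oracle output perturbation*, which picks the best regularization strength and radius and then treats them as constants, only as an idealized benchmark. We ask how much this oracle actually leaks. For least squares, we show that the oracle minimizing the expected training error is differentially private as it stands, with no noise in the selection. A mechanism calibrated for $\varepsilon$-privacy becomes $((3+o(1))\varepsilon,\delta)$-private, and the factor 3 is optimal. We then show that the phenomenon characterizes least squares: it fails for every other sufficiently regular convex regression loss, and for logistic regression. The analysis has two consequences. Ridge regression can be tuned under pure $(1+o(1))\varepsilon$-privacy to within a factor $1+o(1)$ of the oracle's excess error, with no additive term. For smooth convex Lipschitz losses, noiseless tuning is private once the error is replaced by a natural upper bound on it.

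## 1 Introduction

Output perturbation trains a regularized model and adds noise to it. Its accuracy depends heavily on the regularization parameter $\lambda$ and on the radius $R$ of the hypothesis space, which together determine the noise level. The best values depend on the data, while the privacy proof requires that they do not.

Wu, Fredrikson, Wu, Jha and Naughton [16] compare three ways of setting these parameters for linear regression. One uses a data-independent formula. Another uses the private tuning procedure of Chaudhuri et al. [3], which splits the data among the candidates. The third is an *oracle*, which searches for the best $(\lambda,R)$ on the training data and runs the mechanism as though they had been fixed in advance. In their experiments the oracle is much more accurate than private tuning at small $\varepsilon$, but it has no privacy guarantee.

Subsequent work has made private tuning much cheaper [4, 6, 9, 11]. These methods randomize the choice of parameters, and it is known that a non-private choice can reveal information about the data [11]. However, the oracle never publishes its parameters. An adversary sees them only through the noisy model. This suggests a basic question: *is the oracle private anyway?*

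For least squares the answer is yes. Regularization famously makes the model stable. We find that the best *amount* of regularization is stable too, at just the scale that the existing noise can hide. To our knowledge, this is the first privacy guarantee for exact, noiseless tuning of a private learner on its own training set.

We prove the following results.

- **The oracle is stable.** Replacing one record changes the oracle's value of $\sqrt{2/\lambda}$ by at most $\varepsilon/\sqrt{d+1}$ in dimension $d$, and this constant is exact. We assume nothing about the data distribution, the conditioning of the features or the norm of the solution.
- **The oracle is private.** Tuning both $\lambda$ and $R$ multiplies the privacy parameter by $3+o(1)$, as the largest permitted $\lambda$ tends to zero. The factor 3 cannot be lowered.
- **Only least squares has this property.** For every other sufficiently regular convex loss, the oracle's model can jump by much more than the noise. Even for least squares, tuning on a *public* validation set can destroy privacy, although tuning on the private training set does not.
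- **Tuning can be almost free.** We give a purely private procedure whose excess error matches the oracle's up to a multiplicative factor close to one. General-purpose private selection guarantees an additive error, which can be polynomially larger than the oracle's entire excess error. We also give a noiseless private tuning rule for smooth convex Lipschitz losses.

Section 2 defines the oracle. Section 3 determines when it is private, and Section 4 gives the two applications. We discuss earlier work in Section 5 and conclude in Section 6. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Differential Privacy

Two training sets of size $n$ are *neighbors* if they differ in one record. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal M(S)\in O]\le e^{\varepsilon}\Pr[\mathcal M(S')\in O]+\delta$$
for all neighbors $S,S'$ and events $O$. The case $\delta=0$ is *pure* DP. For sets differing in $m$ records, the inequality holds with parameters $(m\varepsilon,\,me^{m\varepsilon}\delta)$.

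Vector norms are Euclidean. Let $Z\in\mathbb R^d$ have density proportional to $e^{-\|z\|}$, as in [3, 16]. Then $\|Z\|\sim\Gamma(d,1)$, and $Z$ has mean zero and covariance $v^2I$, where $v=\sqrt{d+1}$.

The oracle changes both the center and the scale of the noise. We handle this by the sliding and dilation argument of Nissim, Raskhodnikova and Smith [10], in the following form.

**Lemma 1.** *Suppose that a mechanism outputs $w+sZ$, where $w$ and $s>0$ are functions of the data. Suppose that on all neighbors*
$$\|w-w'\|\le\alpha\min(s,s'),\qquad |\ln(s/s')|\le\eta .$$
*Then for every $\delta\in(0,1)$ it is $(\mathcal E(\alpha,\eta,\delta),\delta)$-DP, where*
$$\mathcal E(\alpha,\eta,\delta)=\alpha+(e^\eta-1)\Big(\sqrt{2d\ln(1/\delta)}+\ln(1/\delta)\Big)+d(e^\eta-1-\eta).$$

### 2.2 Output Perturbation for Linear Regression

A record is a pair $(x,y)$ with $\|x\|=1$ and $|y|\le1$. Shorter feature vectors can be brought to unit norm by appending one coordinate. The training error is $L_S(w)=\frac1n\sum_i(\langle w,x_i\rangle-y_i)^2$. Given $\lambda$ and $R$, output perturbation releases
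$$\arg\min_{\|w\|\le R}\Big\{L_S(w)+\frac\lambda2\|w\|^2\Big\}+sZ,\qquad s=\frac{4(1+kR)}{\lambda n\varepsilon},\tag{1}$$
where $k\ge1$ is a constant.

Replacing a record changes $\nabla L_S$ by at most $(4+2R)/n$ on the ball. By strong convexity the minimizer moves by at most $(4+2R)/(\lambda n)\le\varepsilon s$. Thus (1) is $\varepsilon$-DP for fixed parameters. The mechanism rls-out of Wu et al. with budget $\varepsilon_p$ is the case $k=3/2$, $\varepsilon=\varepsilon_p/2$.

It is convenient to work with $t=2/\lambda$. Let $H=\frac1n\sum_i x_ix_i^\top$ and $b=\frac1n\sum_i y_ix_i$. Without the constraint, the minimizer in (1) is
$$w_t=(H+I/t)^{-1}b .$$

### 2.3 Our Setting

Wu et al. do not give a formula for what makes parameters best. We take it to be the smallest expected training error of the released model. Since $\operatorname{tr}H=1$,
$$\mathbb E\,L_S(w+sZ)=L_S(w)+v^2s^2 .$$

A binding radius produces the same model as a larger $\lambda$, with more noise. We therefore search over pairs in which the radius does not bind. Among these, the best radius is $R=\|w_t\|$. We also impose a public cap $\lambda\le\Lambda$, as [16] does. Without it, the oracle would drive the noise to zero when $b=0$. Put $t_0=2/\Lambda$.

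> **Algorithm 1: Oracle Output Perturbation**
>
> 1. For $t>0$, let $s_t=2t(1+k\|w_t\|)/(n\varepsilon)$.
> 2. Find the $t^*\ge t_0$ that minimizes $\Phi_S(t)=L_S(w_t)+v^2s_t^2$.
> 3. Output $w_{t^*}+s_{t^*}Z$, and nothing else.

We will see that $t^*$ is unique and can be found by bisection. For least squares we assume throughout that
$$\Big(\frac{2kv}{n\varepsilon}\Big)^{2/3}\le\Lambda\le1 .\tag{2}$$
If the first inequality fails, the oracle selects $\lambda=\Lambda$ on every training set (see (7) in the appendix).

## 3 The Oracle and Stability

This section has three parts.

**Stability.** Section 3.1 bounds the effect of one record on the oracle's parameter, noise scale and model.

**Privacy.** Section 3.2 turns these bounds into a privacy guarantee with an optimal leading constant.

**Limits.** Section 3.3 shows that the guarantee is lost if we change the loss, or the data on which the error is measured.

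### 3.1 The Oracle Is a Stable Learning Rule

**Theorem 1.** *Let $(t,w,s)$ and $(t',w',s')$ be the parameter, model and noise scale that Algorithm 1 selects on two neighbors. Put $\eta=3\varepsilon/(v\sqrt{t_0})$. Then*
$$|\sqrt t-\sqrt{t'}|\le\frac\varepsilon v,\qquad |\ln(s/s')|\le\eta,\qquad \|w-w'\|\le3\varepsilon e^{\eta}\min(s,s').$$
*The same holds if $v$ is replaced by any positive number in Algorithm 1 and in (2).*

Informally, a single quantity controls the problem, namely
$$q=\langle w_t,(I+tH)^{-1}w_t\rangle .$$
One record moves the optimal $\ln t$ by at most $2\varepsilon s/\sqrt q$. A unit change in $\ln t$ moves the model by at most $\sqrt q$. So the parameter can be sensitive only where the model is insensitive to it. The product $2\varepsilon s$ adds to the ordinary sensitivity $\varepsilon s$. Moreover, at an interior optimum the marginal gain in fit equals the marginal cost of noise. This forces $q\ge tv^2s^2$, which stabilizes the noise scale.

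### 3.2 Privacy and the Factor Three

Combining Theorem 1 with Lemma 1 gives the main result.

**Theorem 2.** *For every $\delta\in(0,1)$, Algorithm 1 is $(\varepsilon',\delta)$-DP with $\varepsilon'=\mathcal E(3\varepsilon e^\eta,\eta,\delta)$. In particular, if $\varepsilon\le1$ and $\delta\le1/e$, then*
$$\varepsilon'=3\varepsilon+O\!\left(\varepsilon\sqrt\Lambda\,\Big(\sqrt{\ln(1/\delta)}+\frac{\ln(1/\delta)}{\sqrt d}\Big)\right),$$
*with an absolute implied constant.*

Condition (2) allows $\Lambda\to0$ whenever $n\varepsilon/\sqrt d\to\infty$. If $\Lambda\ln^2(1/\delta)\to0$, then $\varepsilon'=(3+o(1))\varepsilon$. With the calibration of Wu et al., this is $(3/2+o(1))\varepsilon_p$. A small cap is inexpensive: it adds at most the noise term at $\lambda=\Lambda$ to the error, which is $O\big(d(1+kR)^2/(\Lambda n\varepsilon)^2\big)$.

Exact minimization is not essential. A sufficiently fine grid also works.

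**Corollary 1.** *Let $\varepsilon,\zeta\in(0,1]$ and $\delta\le1/e$. Restrict Step 2 to the grid $\sqrt t\in\sqrt{t_0}+(\zeta\varepsilon/v)\{0,1,2,\dots\}$. Then the displayed bound of Theorem 2 holds with an additional term $O(\zeta\varepsilon)$.*

The next theorem shows that both the factor 3 and the positive $\delta$ are necessary.

**Theorem 3.** *Let $d\ge2$ and $\varepsilon'<3\varepsilon$. There is a $\delta_0>0$, depending only on $d,\varepsilon,\varepsilon'$, with the following property. For every fixed $\Lambda$ and $k$, and all large $n$, Algorithm 1 is not $(\varepsilon',\delta_0)$-DP, and is not purely DP with any finite parameter. Moreover, the bound $\varepsilon/v$ in Theorem 1 is attained in the limit $n\to\infty$.*

To see where the 3 comes from, suppose that the signal is weak and lies in a direction of little curvature. Then $w_t\approx tb$. The fit improves by about $2t\|b\|^2$, while the cost of the noise is quadratic in $t$. The oracle thus takes $t$ proportional to $\|b\|^2$. The norm of its model grows like $\|b\|^3$, and differentiating the cube gives the factor.

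### 3.3 Only Least Squares Has a Private Oracle

The oracle makes sense for any convex loss. Let $w_\lambda$ minimize $L_S(w)+\frac\lambda2\|w\|^2$, and let
$$s_\lambda=\frac{c_0(1+k\|w_\lambda\|)}{\lambda n}$$
for constants $c_0>0$ and $k\ge0$. The case $k=0$ is the usual calibration for Lipschitz losses. The oracle releases $w_\lambda+s_\lambda Z$ for a $\lambda\in(0,\Lambda]$ that minimizes the expected training error of this output.

**Theorem 4.** *Suppose that, for some admissible label $y$, the loss on $(x,y)$ is $\psi(\langle w,x\rangle)$. Assume that $\psi\ge0$ is convex and $C^2$, that $\psi''$ is bounded, and that $\psi'(0)\ne0$ and $\psi''(0)>0$. Fix $d\ge3$, $c_0$, $k$ and $\Lambda$.*

*If $\psi$ is not a quadratic polynomial, then for every finite $\varepsilon'$ there is a $\delta_0>0$ such that, for all large even $n$, the oracle is not $(\varepsilon',\delta_0)$-DP. This holds however ties are broken.*

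The theorem applies to logistic regression. It also applies to every non-quadratic regression loss $\varphi(\langle w,x\rangle-y)$ in which $\varphi\ge0$ is convex and $C^2$, with $\varphi''$ bounded, $\varphi(0)=0$ and $\varphi''(0)>0$. For such a loss, take $y$ small and nonzero. Together with Theorem 2, this gives a dichotomy: *among these regression losses, the oracle is private exactly for least squares.*

Intuitively, a few records of high leverage can pass quickly from a region of high curvature to one of low curvature as $\lambda$ decreases. The error curve then has two competing minima, and a bounded number of records decides between them.

Two simpler examples mark other limits of Theorem 2.

**Proposition 1.** *Let $d=1$, and fix $\varepsilon$, $k$ and $\Lambda$. For each of the following mechanisms, there are neighbors whose output distributions have total variation distance tending to one as $n\to\infty$ through even values.*

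1. *Algorithm 1, with the error in Step 2 measured on the public validation set $\{(1,1)\}$.*
2. *The oracle for the hinge loss $\max(0,1-y\langle w,x\rangle)$, with $s_\lambda=2/(\lambda n\varepsilon)$.*

## 4 Applications

### 4.1 Pure Privacy at Almost No Cost

Theorem 1 says that $\sqrt{t^*}$ is a low-sensitivity statistic. We can therefore release it directly, without comparing candidate models at all. This removes both $\delta$ and the factor 3.

> **Algorithm 2: Releasing the Oracle's Choice**
>
> *Input:* a tuning budget $\varepsilon_0>0$ and a failure probability $p\in(0,1)$.
>
> 1. Put $M=\ln(2/p)$, and draw independent standard Laplace variables $Y_1,Y_2$.
> 2. Set $\hat t=\max\big(\sqrt{t_0},\ \sqrt{t^*}+\varepsilon Y_1/(v\varepsilon_0)\big)^2$.
> 3. Set $\hat R=\max\big(0,\ (2+\|w_{\hat t}\|)\,e^{\hat t(Y_2+M)/(n\varepsilon_0)}-2\big)$.
> 4. Run (1) with $\lambda=2/\hat t$ and $R=\hat R$.

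The *excess error* of a parameter pair is the expected training error of (1), over $Z$, minus $\min_wL_S(w)$.

**Theorem 5.** *Algorithm 2 is purely $(\varepsilon+2\varepsilon_0)$-DP. Suppose that the training set satisfies*
$$z:=\frac{\varepsilon}{\varepsilon_0}\cdot\frac{\ln(2/p)}{v\sqrt{t^*}}\le\frac12 .$$
*Then, with probability at least $1-p$, the selected parameters have excess error at most $1+O(z)$ times that of the oracle.*

Since $t^*\ge2/\Lambda$, whenever $\Lambda/d\to0$ we can take $\varepsilon_0=o(\varepsilon)$ and have $z=o(1)$ on all training sets simultaneously.

By comparison, private selection from noisy scores incurs an additive error of order $1/(n\varepsilon)$ in its standard guarantee. This can dominate. For example, let $d=1$, let every $x_i=1$, and let the mean label be of order $n^{-1/2}$. For fixed $\varepsilon$, the oracle has $t^*=\Theta(n^{1/4})$ and excess error $\Theta(n^{-3/2})$, which Algorithm 2 matches.

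The accuracy proof uses only the mean and covariance of $Z$. It therefore applies to Gaussian noise with $v=1$, with no dependence on $d$. In that case tuning adds $2\varepsilon_0$ to the privacy cost of the Gaussian mechanism.

### 4.2 Logistic Regression and Other Smooth Losses

Theorem 4 concerns the exact expected error. Noiseless tuning becomes possible again if we minimize a suitable upper bound.

Let each loss be convex, differentiable and $\rho$-Lipschitz on $\mathbb R^d$. Put $s_\lambda=2\rho/(\lambda n\varepsilon)$, which gives $\varepsilon$-DP for fixed $\lambda$. Let $B>0$ be a public constant such that
$$\mathbb E\,L_S(w+sZ)\le L_S(w)+Bs^2\quad\text{for all }S,w,s .$$
For $\beta$-smooth losses one can take $B=\beta d(d+1)/2$. For logistic regression with $\|x\|\le1$ one can take $B=(d+1)/8$. The expected training error of $w_\lambda+s_\lambda Z$ is then at most
$$U_S(\lambda)=\min_w\Big\{L_S(w)+\frac\lambda2\|w\|^2\Big\}+Bs_\lambda^2 .$$

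**Theorem 6.** *Choose $\lambda\in(0,\Lambda]$ to minimize $U_S$, and output $w_\lambda+s_\lambda Z$. For every $\delta\in(0,1)$, this mechanism is $(\mathcal E(3\varepsilon e^\eta,\eta,\delta),\delta)$-DP with $\eta=\varepsilon\sqrt{\Lambda/B}$.*

For logistic regression with $\Lambda\le1$, this gives the same asymptotic bound as Theorem 2.

## 5 Related Work

Output perturbation for convex learning is due to Chaudhuri, Monteleoni and Sarwate [3]. It rests on the stability of regularized minimizers [2, 13], a connection that Wu et al. [16] develop. Those analyses fix the regularization parameter.

Private tuning also goes back to [3]. Chaudhuri and Vinterbo [4] avoid splitting the data among candidates by exploiting the stability of validation scores. Liu and Talwar [9] select among arbitrary private candidates at cost $3\varepsilon$ using a random number of runs. Their factor 3 has a different origin from ours. Papernot and Steinke [11] improve the constant, treat Rényi privacy, and illustrate the leakage of non-private tuning with a support vector machine. Ghazi et al. [6] give ex-post guarantees. These methods apply far more widely than ours, but all of them randomize the selection.

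Closer to regression, Wang [15] sets the ridge parameter from a privately released eigenvalue. Arora et al. [1] adapt to an unknown radius by private model selection, and Kornowski [7] tunes regularization by private bilevel optimization. Theorem 1 differs in bounding the sensitivity of the *optimal parameter itself*.

Data-dependent noise scales originate in smooth sensitivity [10]. There the scale is constructed to vary slowly, whereas here slow variation follows from optimizing accuracy. Spectral sums resembling our $q$ appear in a posteriori parameter rules for ill-posed problems [5]. Stephenson et al. [14] show that the cross-validation error of ridge regression can have several local minima. Our differentiation of a minimizer with respect to the data is the usual influence-function calculation, used in private learning by Redberg and Wang [12], among others.

## 6 Conclusion

For least squares, oracle output perturbation is a private mechanism, and the price of its tuning is asymptotically a factor of three. For the other regular convex losses it is not private, but an oracle for an upper bound on the error is.

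Theorem 2 has a definite scope. It concerns the expected training error, unit-norm features, and a continuous search or a fine grid. It does not certify the coarse grid used in the experiments of [16]. The factor three is measured against the nominal pure parameter $\varepsilon$, and in high dimension the fixed-parameter mechanism also has stronger $(\varepsilon,\delta)$ guarantees. Whether the tuning of iterative private algorithms can be private in the same way remains open.

## References

[1] R. Arora, R. Bassily, C. Guzmán, M. Menart, E. Ullah. Differentially private generalized linear models revisited. NeurIPS, 2022.

[2] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[3] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.

[4] K. Chaudhuri, S. Vinterbo. A stability-based validation procedure for differentially private machine learning. NeurIPS, 2013.

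[5] H. Gfrerer. An a posteriori parameter choice for ordinary and iterated Tikhonov regularization of ill-posed problems leading to optimal convergence rates. Math. Comp., 1987.

[6] B. Ghazi et al. Private hyperparameter tuning with ex-post guarantee. 2025.

[7] G. Kornowski. Differentially private bilevel optimization. arXiv:2409.19800.

[8] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.

[9] J. Liu, K. Talwar. Private selection from private candidates. STOC, 2019.

[10] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

[11] N. Papernot, T. Steinke. Hyperparameter tuning with Rényi differential privacy. ICLR, 2022.

[12] R. Redberg, Y.-X. Wang. Privately publishable per-instance privacy. NeurIPS, 2021.

[13] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT, 2009.

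[14] W. Stephenson, Z. Frangella, M. Udell, T. Broderick. Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. NeurIPS, 2021.

[15] Y.-X. Wang. Revisiting differentially private linear regression: optimal and adaptive prediction & estimation in unbounded domain. UAI, 2018.

[16] X. Wu, M. Fredrikson, W. Wu, S. Jha, J. F. Naughton. Revisiting differentially private regression: lessons from learning theory and their consequences. arXiv:1512.06388.

## A Proofs

### A.1 Proof of Lemma 1

Write $s/s'=e^h$, so that $|h|\le\eta$. At the point $w+sZ$, the logarithm of the ratio of the two densities is
$$\frac{\|w-w'+sZ\|}{s'}-\|Z\|-dh\ \le\ \alpha+(e^h-1)(\|Z\|-d)+d(e^h-1-h).$$
Since $2\|Z\|$ is $\chi^2$ with $2d$ degrees of freedom, Lemma 1 of [8] gives
$$\Pr\big[\|Z\|-d\ge\sqrt{2dM}+M\big]\le e^{-M},\qquad \Pr\big[d-\|Z\|\ge\sqrt{2dM}\big]\le e^{-M}.$$
Take $M=\ln(1/\delta)$, and use the first bound if $h\ge0$ and the second otherwise. The log-ratio exceeds $\mathcal E(\alpha,\eta,\delta)$ with probability at most $\delta$, which implies the claim. ∎

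### A.2 Proof of Theorem 1

**The optimality condition.** If $b=0$, then $w_t=0$, $\Phi_S$ is increasing and $t^*=t_0$. Suppose that $b\ne0$. Dropping the subscript $t$, put
$$u=\ln t,\quad A=(I+tH)^{-1},\quad r=\|w\|,\quad q=\langle w,Aw\rangle,\quad \gamma=\frac{kq}{r(1+kr)} .$$
Since $0\prec A\preceq I$, we have
$$\|Aw\|^2\le q\le r^2,\qquad 0<\gamma<1 .$$
From $w=tAb$ and $\nabla L_S(w)=-2w/t$ we obtain
$$\partial_uA=A^2-A,\quad \partial_uw=Aw,\quad \partial_uL_S(w)=-\frac{2q}t,\quad \partial_u\ln s=1+\gamma.\tag{3}$$
Hence $\partial_u\Phi_S=2v^2s^2(1+\gamma)(1-e^F)$, where
$$F=\ln\frac{q}{tv^2s^2(1+\gamma)}=\ln q-\ln(1+kr)-\ln\Big(1+kr+\frac{kq}r\Big)-3u+\text{const}.$$
The constant does not depend on the data. Differentiating this function of $(q,r,u)$ gives
$$q\,dF=\theta\,dq-\mu\,r\,dr-3q\,du,\tag{4}$$
where
$$\theta=\frac1{1+\gamma}\in(0,1),\qquad \mu=\gamma\Big(1+\theta\big(1-q/r^2\big)\Big)\in[\gamma,2].$$
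By (3), $\partial_uq=3\|Aw\|^2-q$ and $r\,\partial_ur=q$. Therefore
$$\partial_uF=\theta\Big(\frac{3\|Aw\|^2}q-1\Big)-\mu-3\ \in\ [-6,\,-(1+\gamma)].\tag{5}$$

So $F$ has a unique root $t^\circ\in(0,\infty)$. The function $\Phi_S$ decreases before this root and increases after it, and $t^*=\max(t_0,t^\circ)$. At the root,
$$q=tv^2s^2(1+\gamma)\ge tv^2s^2.\tag{6}$$
Combine (6) with $q\le r^2\le t^2\|b\|^2$ and $s\ge2t\max(1,kr)/(n\varepsilon)$. This yields
$$t^\circ\le\Big(\frac{n\varepsilon\|b\|}{2v}\Big)^2,\qquad (t^\circ)^{3/2}\le\frac{n\varepsilon}{2kv}.\tag{7}$$

**Changing the data at fixed $t$.** Suppose that $S'$ replaces $(x,y)$ by $(x',y')$. Put $E=x'x'^\top-xx^\top$, which has operator norm at most 1. For $\nu\in[0,1]$, consider the weighted training set with moments
$$H_\nu=H+\frac\nu nE,\qquad b_\nu=b+\frac\nu n(y'x'-yx).$$
Everything above applies to it. At fixed $t$,
$$\partial_\nu A=-\frac tnAEA,\qquad \partial_\nu w=\frac tnA\xi,\qquad \xi=y'x'-yx-Ew .$$
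Since $\|\xi\|\le2+r$ and $\varepsilon s=2t(1+kr)/n$,
$$\|\partial_\nu w\|\le\frac tn(2+r)\le\varepsilon s.\tag{8}$$
This bound also holds when $b_\nu=0$. When $b_\nu\ne0$, (4) gives
$$q\,\partial_\nu F=\frac tn\Big(\big\langle(2\theta A-\mu I)Aw,\ \xi\big\rangle-\theta\langle Aw,EAw\rangle\Big).$$
The spectrum of $2\theta A-\mu I$ lies in $[-2,2]$. Using $\|Aw\|\le\sqrt q\le r$, we get
$$|\partial_\nu F|\le\frac tn\cdot\frac{4+3r}{\sqrt q}\le\frac{2\varepsilon s}{\sqrt q},\qquad |\partial_\nu\ln s|=\frac\gamma q\cdot\frac tn\,|\langle Aw,\xi\rangle|\le\frac{\varepsilon s}{\sqrt q}.\tag{9}$$

**Following the optimum.** Where $b_\nu\ne0$, the root $t^\circ$ is smooth in $\nu$, by (5) and the implicit function theorem. Near a point with $b_\nu=0$, (7) gives $t^*=t_0$. So $t^*$, $w_{t^*}$ and $\ln s_{t^*}$ are Lipschitz in $\nu$, and it suffices to bound their derivatives almost everywhere.

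Where $t^*>t_0$, we have $F=0$. By (5) and (9),
$$\Big|\frac{du}{d\nu}\Big|\le\frac{2\varepsilon s}{(1+\gamma)\sqrt q}.$$
Together with (3), (6), (8) and (9), this implies
$$\Big\|\frac{dw}{d\nu}\Big\|\le\varepsilon s+\sqrt q\,\Big|\frac{du}{d\nu}\Big|\le3\varepsilon s,\qquad \Big|\frac{d\ln s}{d\nu}\Big|\le\frac{3\varepsilon s}{\sqrt q}\le\frac{3\varepsilon}{v\sqrt t}\le\eta,$$
$$\Big|\frac{d\sqrt t}{d\nu}\Big|=\frac{\sqrt t}2\Big|\frac{du}{d\nu}\Big|\le\frac\varepsilon v .$$

On the set where $t^*=t_0$, the derivative of $t^*$ vanishes almost everywhere. There (8) gives $\|dw/d\nu\|\le\varepsilon s$, and
$$\Big|\frac{d\ln s}{d\nu}\Big|\le\frac{k\varepsilon s}{1+kr}=\frac{2kt_0}n\le\eta .$$
The last step uses (2), in the form $t_0^{3/2}\le\sqrt2\,n\varepsilon/(kv)$.

Integrating over $\nu$ proves the first two claims. It also shows that the noise scale is at most $e^\eta\min(s,s')$ along the whole segment. Integrating the bound on $dw/d\nu$ then proves the third. ∎

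### A.3 Proofs of Theorem 2 and Corollary 1

The first statement of Theorem 2 is Lemma 1 with $\alpha=3\varepsilon e^\eta$. If $\varepsilon\le1$, then
$$\eta=3\varepsilon\sqrt{\frac{\Lambda}{2(d+1)}}\le\frac32 .$$
Hence $e^\eta-1=O(\varepsilon\sqrt{\Lambda/d})$ and $d(e^\eta-1-\eta)=O(\varepsilon^2\Lambda)$. Substituting gives the second statement.

For the corollary, let $\hat t$ be a grid minimizer. If $b=0$, then $\hat t=t^*$. Otherwise, since $\Phi_S$ is unimodal, $|\sqrt{\hat t}-\sqrt{t^*}|\le\zeta\varepsilon/v$. Thus $|\ln(\hat t/t^*)|\le2\zeta\eta/3\le1$, and (3) gives $|\ln(s_{\hat t}/s_{t^*})|=O(\zeta\eta)$.

We have $F(t^*)\le0$, so (5) gives $F\le6$ between $t^*$ and $\hat t$. On this interval $\sqrt q=O(vs\sqrt t)$, and hence
$$\Big\|\frac{dw_t}{d\sqrt t}\Big\|=\frac{2\|Aw\|}{\sqrt t}=O(vs).$$
It follows that $\|w_{\hat t}-w_{t^*}\|=O(\zeta\varepsilon s_{t^*})$. By Theorem 1 and the triangle inequality, Lemma 1 applies with shift parameter $(3+O(\zeta))\varepsilon e^{O(\eta)}$ and scale parameter $O(\eta)$. ∎

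### A.4 Proof of Theorem 3

Let $S$ consist of $m$ copies of $(e_1,1)$ and $n-m$ copies of $(e_2,0)$. Obtain $S'$ by changing one label from $1$ to $-1$. Writing $j=m$ for $S$ and $j=m-2$ for $S'$, we have
$$w_t=\frac{tj}{n+tm}\,e_1 .$$

Fix $m$ and let $n\to\infty$. For each $t$, we have $e^F\to j^2\varepsilon^2/(4v^2t)$. Since $F$ is decreasing, its root converges to $t_j=j^2\varepsilon^2/(4v^2)$, which exceeds $t_0$ if $m$ is large. Note that $\sqrt{t_m}-\sqrt{t_{m-2}}=\varepsilon/v$, which proves the last claim.

The selected model and scale satisfy $nw\to jt_je_1$ and $ns\to2t_j/\varepsilon$. The two scales therefore differ for large $n$. So the density ratio is unbounded, and pure DP fails. Furthermore,
$$\frac{w-w'}s\to\varepsilon\,\frac{m^3-(m-2)^3}{2m^2}\,e_1,\qquad \frac{s'}s\to\frac{(m-2)^2}{m^2}.$$

Now let $m\to\infty$. After the common affine map $o\mapsto(o-w')/s$, the two output laws converge in total variation to those of $Z+3\varepsilon e_1$ and $Z$. The log-ratio of these densities is continuous and equals $3\varepsilon$ at the point $3\varepsilon e_1$. Hence a small ball $O$ around this point satisfies
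$$2\delta_0:=\Pr[Z+3\varepsilon e_1\in O]-e^{\varepsilon'}\Pr[Z\in O]>0 .$$
Taking first $m$ and then $n$ large enough violates $(\varepsilon',\delta_0)$-DP. ∎

### A.5 Proof of Theorem 4

We construct a planar problem whose fit is not a convex function of its noise cost, and then embed it in a training set.

**Step 1: a planar problem.** For $z\in\mathbb R^2$ let $G_0(z)=\psi(z_1)+\psi(2z_2)$. Let $\bar z$ minimize $G_0(z)+\|z\|^2/(2\bar\tau)$, and put $\bar A=(I+\bar\tau\nabla^2G_0(\bar z))^{-1}$.

Since $\psi'(0)\ne0$, both coordinates of $\bar z$ are nonzero. Since $\psi''(0)>0$, we can fix $\bar\tau>0$ so small that the diagonal matrix $\bar A$ has distinct entries. Then $\bar z$ is not an eigenvector of $\bar A$, so a unit vector $\omega\perp\bar z$ satisfies $\langle\omega,\bar A\bar z\rangle\ne0$.

For an integer $a\ge2$, define
$$G(z)=G_0(z)+a^{-2}\psi(a\langle\omega,z\rangle),\qquad z(\tau)=\arg\min_z\Big\{G(z)+\frac{\|z\|^2}{2\tau}\Big\}.$$
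As $\psi$ is not quadratic, there are $p_1,p_2$ with $\psi''(p_1)>\psi''(p_2)$. For $p\in\{p_1,p_2\}$, consider the following equations in $(z,\tau)$:
$$\nabla G_0(z)+z/\tau+h\,\psi'(p)\,\omega=0,\qquad\langle\omega,z\rangle=hp .$$
At $h=0$ they have the solution $(\bar z,\bar\tau)$. The Jacobian there is invertible because $\langle\omega,\bar A\bar z\rangle\ne0$. The implicit function theorem gives a solution for small $h$, with
$$\frac{d\tau}{dh}\Big|_{h=0}=\bar\tau\,\frac{p+\bar\tau\,\psi'(p)\langle\omega,\bar A\omega\rangle}{\langle\omega,\bar A\bar z\rangle}.$$

The numerator is strictly increasing in $p$. We can therefore choose the sign of $\omega$ so that the times $\tau_1,\tau_2$ belonging to $p_1,p_2$ satisfy $\tau_1<\tau_2$ for small $h>0$. For $h=1/a$, the equations say that $z=z(\tau_i)$ and $a\langle\omega,z(\tau_i)\rangle=p_i$. As $a\to\infty$, we have $\tau_i\to\bar\tau$ and $z(\tau_i)\to\bar z$. In particular, for large $a$ the origin does not minimize $G$, so $z(\tau)\ne0$ for every $\tau$.

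**Step 2: failure of convexity.** Along the path $z=z(\tau)$, put
$$r=\|z\|,\quad q=\langle z,(I+\tau\nabla^2G(z))^{-1}z\rangle,\quad g=G(z),\quad \Psi=\tau^2(1+kar)^2 .$$
Differentiating $\nabla G(z)+z/\tau=0$ gives $g'=-q/\tau^2<0$ and $r'=q/(\tau r)>0$. Thus
$$J:=-\frac{g'}{\Psi'}=\frac{q}{2\tau^3(1+kar)^2(1+\chi q/r^2)},\qquad \chi=\frac{kar}{1+kar}.$$
The Hessian of $G$ at $z(\tau_i)$ tends to $\nabla^2G_0(\bar z)+\psi''(p_i)\omega\omega^\top$. By the Sherman–Morrison formula,
$$q(\tau_i)\to\langle\bar z,\bar A\bar z\rangle-\frac{\bar\tau\psi''(p_i)\langle\omega,\bar A\bar z\rangle^2}{1+\bar\tau\psi''(p_i)\langle\omega,\bar A\omega\rangle}.$$
Both limits are positive, and the one for $i=2$ is strictly larger. The quantities $\tau$, $r$ and $\chi$ have the same limits at the two times, and the ratio of the factors $1+kar$ tends to one. As $J$ is strictly increasing in $q$, we can fix $a$ with $J(\tau_1)<J(\tau_2)$.

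The slope of $g$ as a function of $\Psi$ is $-J$, so this function is not convex. Hence there are $0<\tau_L<\tau_-<\tau_+<\tau_R$ and $\kappa>0$ such that, for $\tau\in[\tau_-,\tau_+]$, its graph lies at least $\kappa$ above the chord joining the points at $\tau_L$ and $\tau_R$. For all such $\tau$ and every $c\ge0$,
$$(g+c\Psi)(\tau)\ge\kappa+\min\big\{(g+c\Psi)(\tau_L),\ (g+c\Psi)(\tau_R)\big\}.\tag{10}$$

**Step 3: the training sets.** Every record has the label $y$. Take $a^2$ copies of $e_1/a$, $a^2$ copies of $2e_2/a$ and one copy of $\omega$. Replace each such vector $\tilde x$ by the two unit vectors $\tilde x\pm\sqrt{1-\|\tilde x\|^2}\,e_3$. Call the resulting $m=4a^2+2$ records a *block*.

Let $S_j$ consist of $j$ blocks and $n-jm$ *filler* records, half equal to $e_3$ and half to $-e_3$. By symmetry and uniqueness, $w_\lambda$ lies in the plane of the first two coordinates. On that plane,
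$$L_{S_j}(az)=\frac{2a^2j}n\,G(z)+\text{const}.$$
Consequently, with $\tau=2j/(n\lambda)$,
$$w_\lambda=a\,z(\tau),\qquad s_\lambda=\frac{c_0\sqrt{\Psi(\tau)}}{2j}.$$

Noise of scale $s$ raises the expected loss of any record by an amount in $[0,\|\psi''\|_\infty v^2s^2/2]$. For a filler record the increase is $D(s)=\mathbb E\,\psi(sZ_3)-\psi(0)$. The function $D$ is nondecreasing and unbounded, so the oracle's minimum exists. By dominated convergence, $D(s)=(1+o(1))\psi''(0)v^2s^2/2$ as $s\to0$.

Let $j=\Theta(n^{1/3})$. After subtracting a constant and dividing by $2a^2j/n$, the oracle's objective is
$$g(\tau)+(1+o(1))\,C_j\Psi(\tau),\qquad C_j=\frac{\psi''(0)v^2c_0^2}{16a^2}\cdot\frac n{j^3},\tag{11}$$
uniformly for bounded $\tau$. The constraint $\lambda\le\Lambda$ reads $\tau\ge2j/(n\Lambda)=o(1)$.

**Step 4: the jump.** For large $n$ we have three facts.

- If $C_j\ge2G(0)/\Psi(\tau_-)$, the oracle chooses $\tau<\tau_-$. Indeed, $g\ge0$ and $D$ is monotone, so the objective is at least $(1-o(1))C_j\Psi(\tau_-)$ for every $\tau\ge\tau_-$. At $\tau_-/2$ it is at most $G(0)+(1+o(1))C_j\Psi(\tau_-)/4$.
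- If $C_j$ is below a small positive constant, the oracle chooses $\tau>\tau_+$. Indeed, the objective is at least $g(\tau_+)$ for $\tau\le\tau_+$, and is smaller at $\tau_R$.
- For $C_j$ in any fixed compact subinterval of $(0,\infty)$, the oracle avoids $[\tau_-,\tau_+]$, by (10) and (11).

Increase $j$ one step at a time from the first regime to the second. Throughout, $j=\Theta(n^{1/3})$. For some $j$, the oracle chooses $\tau<\tau_-$ on $S_j$ and $\tau>\tau_+$ on $S_{j+1}$.

Consider the event that the output has norm greater than $a(r(\tau_-)+r(\tau_+))/2$. On $S_j$ it has probability $o(1)$, because the noise scale is $O(1/j)$. On $S_{j+1}$ it has probability at least $1/2$, by the symmetry of $Z$. The two sets differ in $m$ records, and $m$ does not depend on $n$. So $(\varepsilon',\delta_0)$-DP would imply
$$\tfrac12\le o(1)+me^{m\varepsilon'}\delta_0,$$
which is false for $\delta_0=e^{-m\varepsilon'}/(4m)$. ∎

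### A.6 Proof of Proposition 1

Let every $x_i=1$. Let $S$ have equally many labels $+1$ and $-1$, and obtain $S'$ by changing one label to $+1$. On $S$, both mechanisms have model $0$ and choose $\lambda=\Lambda$, so $s=O(1/n)$. We show that $s=\Omega(n^{-2/3})$ on $S'$.

In the first case, $w_t=2t/(n(1+t))$ and the criterion is $(1-w_t)^2+2s_t^2$. The derivative of the first term is $-\Theta(1/(nt^2))$, and that of the second is $O(t/n^2)$. The minimizer is therefore $\Omega(n^{1/3})$, so $s=\Omega(n^{-2/3})$.

In the second case,
$$1-\frac{2w}n\ \le\ L_{S'}(w)\ \le\ 1-\frac{2w}n+\max(0,|w|-1),$$
and $w_\lambda=\varepsilon s_\lambda$ whenever this is at most 1. Any $s_\lambda\le n^{-1/2}$ gives expected error at least $1-2\varepsilon n^{-3/2}$. The choice $s_\lambda=2n^{-1/2}$ gives at most $1-4\varepsilon n^{-3/2}+e^{-\Omega(\sqrt n)}$. So the oracle chooses $s>n^{-1/2}$.

In both cases, the output has absolute value at most $n^{-5/6}$ with probability $1-o(1)$ on $S$. On $S'$ this probability is at most $n^{-5/6}/s=o(1)$. ∎

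### A.7 Proof of Theorem 5

By Theorem 1, Step 2 post-processes an $\varepsilon_0$-DP Laplace mechanism. For fixed $\hat t$, (8) shows that $\ln(2+\|w_{\hat t}\|)$ has sensitivity at most $\hat t/n$. So Step 3 is also $\varepsilon_0$-DP. Step 4 is $\varepsilon$-DP for fixed parameters, and composition proves the privacy claim.

With probability at least $1-p$ we have $|Y_1|,|Y_2|\le M$. Assume that this holds. Then $(1-z)^2\le\hat t/t^*\le(1+z)^2$. In an eigenbasis of $H$, with eigenvalues $h_i$,
$$L_S(w_t)-\min L_S=\sum_{h_i>0}\frac{b_i^2}{h_i(1+th_i)^2},\qquad \|w_t\|^2=\sum_i\frac{t^2b_i^2}{(1+th_i)^2}.$$
Replacing $t^*$ by $\hat t$ therefore changes both quantities, and $s_t$, by factors $1+O(z)$.

By (2) and (7), $(t^*)^{3/2}\le\sqrt2\,n\varepsilon/(kv)$. The exponent in Step 3 thus lies between $0$ and $2M\hat t/(n\varepsilon_0)=O(z/k)$. Hence $\hat R\ge\|w_{\hat t}\|$, so the minimizer in (1) is $w_{\hat t}$. Also,
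$$1+k\hat R\le1+k\|w_{\hat t}\|+O(z)(2+\|w_{\hat t}\|)\le(1+O(z))(1+k\|w_{\hat t}\|).$$
Both the fit term and the noise term of the excess error are at most $1+O(z)$ times those of the oracle. ∎

### A.8 Proof of Theorem 6

Put $\tau=1/\lambda$ and $\Delta=2\rho/n$, so that $s=\Delta\tau/\varepsilon$. The selected pair $(w,\tau)$ minimizes the coercive function
$$L_S(w)+\frac{\|w\|^2}{2\tau}+\frac{B\Delta^2\tau^2}{\varepsilon^2}$$
over $w\in\mathbb R^d$ and $\tau\ge1/\Lambda$. With $g=-\nabla L_S(w)$ and $G=\|g\|$, the optimality conditions are
$$w=\tau g,\qquad \tau=T(G):=\max\Big(\frac1\Lambda,\ \frac{\varepsilon^2G^2}{4B\Delta^2}\Big).$$

Use primes for a neighbor, and assume that $G\ge G'$, so that $\tau\ge\tau'$. The gradient of $L_S$ is monotone and differs from that of $L_{S'}$ by at most $\Delta$. Therefore
$$P:=\langle g-g',w-w'\rangle\le\Delta\|w-w'\|.\tag{12}$$
Let $D=\tau G-\tau'G'$ and $X=GG'-\langle g,g'\rangle\ge0$. Expanding gives
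$$P=(G-G')D+(\tau+\tau')X,\qquad \|w-w'\|^2=D^2+2\tau\tau'X .$$
The derivative of $x\mapsto xT(x)$ is at most $3T(x)$, and $T$ is nondecreasing. Hence
$$\tau(G-G')\le D\le3\tau(G-G').$$

The upper bound on $D$ gives $P\ge\|w-w'\|^2/(3\tau)$. By (12),
$$\|w-w'\|\le3\tau\Delta=3\varepsilon\max(s,s').$$

If $G>G'$, then $D>0$, and the lower bound on $D$ gives
$$(G-G')\|w-w'\|\le(G-G')\Big(D+\frac{\tau\tau'X}D\Big)\le(G-G')D+\tau'X\le P .$$
So (12) implies $G-G'\le\Delta$. It follows that $\sqrt\tau-\sqrt{\tau'}\le\varepsilon/(2\sqrt B)$, and
$$\ln\frac s{s'}=2\ln\frac{\sqrt\tau}{\sqrt{\tau'}}\le\varepsilon\sqrt{\Lambda/B}=\eta .$$
Lemma 1 with $\alpha=3\varepsilon e^\eta$ completes the proof. ∎
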